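# A Stochastic Proximal Method that Learns the Redundancy of a Nonsmooth Regularized Finite Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $N$ losses plus a lower semi-continuous, prox-bounded regularizer. The method SR2 of Lakhmiri, Orban and Lodi needs $O(\epsilon^{-2})$ iterations without knowing the Lipschitz constant $L$. However, its analysis assumes that every sampled gradient is accurate, and its stationarity bound contains an uncontrolled sampling error. We derive a method, SR2Q, that removes both restrictions. On every run it returns a certified $\epsilon$-stationary point after $O(L\Delta\epsilon^{-2})$ iterations and a logarithmic start-up, where $\Delta$ is the initial gap. Its expected number of component evaluations is governed by the Kolmogorov widths of the gradient increments, which it does not need to know. The leading term is never worse than the $\sqrt N\epsilon^{-2}$ term of tuned variance-reduced methods. It is polynomially smaller when the widths decay polynomially, and independent of $N$ when the decay exponent exceeds $1/2$. For every width profile in the mean-square smooth class, we prove a lower bound that matches up to logarithmic factors.

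## 1 Introduction

Training a model with a sparsity or quantization penalty leads to the problem

$$
\min_{x\in\mathbb R^n}F(x):=f(x)+\mathcal R(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x), \tag{1}
$$

where $N\ge2$ and $\mathcal R$ can be nonconvex, discontinuous and extended-valued. An *oracle call* returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. An *iteration* is one proximal step. Starting from $x^0$, with $\Delta:=F(x^0)-\inf F$, we seek a point with $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$, where $\hat\partial$ is the Fréchet subdifferential.

We measure the redundancy of the sum by widths $\delta_0\ge\delta_1\ge\dots\ge\delta_{N-1}=0$. The width $\delta_m$ is the mean-square Lipschitz constant of the component gradients that remains after their mean and the best $m$ linear patterns across the index $i$ are removed (Definition 3.1). Our contributions are:

1. a method for (1) that is given neither $L$, $\Delta$ nor any information on the widths, and that always stops at a certified $\epsilon$-stationary point after $O(\epsilon^{-2})$ iterations (Theorem 1);

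2. an expected oracle complexity of
$$
\tilde O\big(N(1+M)\big)+O\big((L+\Lambda_M+\sqrt N\,\delta_M)\,\Delta\epsilon^{-2}\big)
$$
simultaneously for all integers $M\ge0$ (Theorem 2), where $\Lambda_0:=0$ and
$$
\Lambda_M:=\max_{0\le m<M}\sqrt{m+1}\;\delta_m\log_2^5(m+2); \tag{2}
$$

3. a lower bound for all randomized algorithms that matches this complexity up to logarithmic factors, for every profile of widths bounded by $L$ (Theorem 3).

The choice $M=0$ gives the usual leading term $(L+\sqrt N\delta_0)\Delta\epsilon^{-2}$. The gain over the state of the art comes from $M>0$. For example, suppose that $\delta_m\le L(m+1)^{-\alpha}$ with $\alpha>1/2$. For small $\epsilon$, the total cost is then $O_\alpha(L\Delta\epsilon^{-2})$, as if the sum had one term.

### 1.1 Background and related work

Aravkin, Baraldi and Orban (2022) analyze the deterministic quadratic regularization method R2 for nonconvex regularizers. SR2 (Lakhmiri, Orban and Lodi, 2022) is its stochastic counterpart.

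The best general oracle bounds come from recursive gradient estimators. For $\mathcal R=0$, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(N+\sqrt N L_{\rm ms}\Delta\epsilon^{-2})$ calls, where $L_{\rm ms}$ is the mean-square Lipschitz constant of the component gradients. Tyurin et al. (2023) sharpen the coefficient to $L+\sqrt N\delta_0$. Xu, Jin and Yang (2019) obtain the order $N+\sqrt N\epsilon^{-2}$ for nonconvex regularizers. All these methods are tuned with smoothness constants.

For smooth problems, Kavis et al. (2022) and Marumo and Takeda (2026) avoid such tuning, at the price of a worse dependence on the problem constants. The factor $\sqrt N$ cannot be improved in the worst case, even if every component is $L$-smooth (Peng, Tang and Jia, 2026).

The closest work on redundancy takes the structure as an input. Hofmann et al. (2015) and Allen-Zhu, Yuan and Sridharan (2016) use neighborhoods or clusters of the data in convex problems. Jadbabaie, Makur and Shah (2020) and Lee, Lu and Makur (2026) interpolate gradients that depend smoothly on an explicit data variable. Coreset methods (Mirzasoleiman, Bilmes and Leskovec, 2020) replace the sum by a weighted subsample, and their accuracy depends on the resulting error. We know of no earlier complexity bound for (1) in terms of widths, or of a method that attains such a bound using oracle calls alone.

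### 1.2 Motivation and proposed approach

Suppose that the gradient increments, viewed as functions of $i$, lie close to a known low-dimensional subspace. Their mean can then be estimated far more accurately than by plain sampling. The difficulty is that the subspace is unknown, and examining one increment in full costs a pass over the data.

SR2Q learns the subspace from its own failures. It applies the acceptance test of R2 to a whole epoch of cheap steps. After a rejection, a randomized bisection locates a step responsible for the failure. Unless the rejection was due to chance, this step yields a stationary point, a proof that the regularization parameter is too small, or a direction missing from the subspace. A determinant argument shows that the last outcome cannot occur often.

Several ingredients come from earlier work.

- Approximating a function and then sampling the residual is a classical Monte Carlo technique (see Krieg, 2019). We use the sampling theorem of Cohen and Dolbeault (2022).
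- Nested and tree-shaped estimators appear in Zhou, Xu and Gu (2020) and Arora et al. (2023). Reference points triggered by movement appear in Carmon et al. (2024).
- Our subspace update combines random sketching (Halko, Martinsson and Tropp, 2011) with the idea of greedy reduced bases (DeVore, Petrova and Wojtaszczyk, 2013). Its analysis uses the log-determinant potential familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011).
- The counting of acceptances and rejections follows Cartis and Scheinberg (2018).

**Organization.** Section 2 reviews the two closest methods for (1). Section 3 presents SR2Q, and Section 4 analyzes it. Section 5 gives the lower bound and examples. Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto $E$ is $\Pi_E$, the vector of ones is $\mathbf 1$, and $a_+=\max\{a,0\}$. We set $\ell:=\lceil\log_2N\rceil$ and $P:=2^\ell\in[N,2N)$. The letters $c$ and $C$ denote positive universal constants. The symbol $\tilde O$ hides powers of $\ell$ and the start-up logarithm $\nu$ defined in (4). Bounds stated with $L$ in place of $\bar\sigma$ assume an initial parameter $\sigma_0\le4L$.

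## 2 Overview of SR2 and SPGR

Both methods form an estimate $g_t$ of $\nabla f(x_t)$ and compute

$$
s_t\in\operatorname*{argmin}_s\ g_t^Ts+\tfrac12\sigma\|s\|^2+\mathcal R(x_t+s). \tag{3}
$$

SR2 uses a minibatch gradient and adapts $\sigma$ to the observed decrease of $F$. Its analysis assumes that $|f(x_t+s_t)-f(x_t)-g_t^Ts_t|$ is at most a fixed multiple of $\|s_t\|^2$ at every iteration. Theorem 4 of Lakhmiri et al. (2022) then gives, after $O(\epsilon^{-2})$ iterations,

$$
\mathbb E\operatorname{dist}\big(0,\hat\partial F(x_t+s_t)\big)^2\le3(L^2+\sigma_{\max}^2)\epsilon^2+3\,\mathbb E\|\nabla f(x_t)-g_t\|^2 .
$$

The batch sizes needed to satisfy the assumption and to make the last term small are not quantified.

SPGR (Xu et al., 2019) fixes $\sigma$ using a known Lipschitz constant of the component gradients. It updates $g_t$ by sampled gradient differences and periodically recomputes the full gradient. This controls the sampling error with $O(N+\sqrt N\epsilon^{-2})$ calls. The guarantee is the same however redundant the components are.

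## 3 Quadratic regularization with learned quadrature: SR2Q

**Assumption 1.** Each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz on the convex hull of $\operatorname{dom}\mathcal R$. The regularizer is proper, lower semi-continuous and prox-bounded. Moreover, $x^0\in\operatorname{dom}\mathcal R$ and $\Delta<\infty$.

We take $\sigma_0$ larger than the reciprocal of the threshold of prox-boundedness of $\mathcal R$. Then (3) has a solution for every $\sigma\ge\sigma_0$ (Rockafellar and Wets, 1998, Theorem 1.25). Any $\sigma_0>0$ works if $\mathcal R$ is bounded below. If the threshold is unknown, one can double $\sigma_0$ until (3) is bounded below, as happens once $\sigma_0>L$, and then double it once more. For the analysis, define

$$
\bar\sigma:=\max\{\sigma_0,4L\},\qquad \nu:=1+\log_2(\bar\sigma/\sigma_0). \tag{4}
$$

For a matrix $D\in\mathbb R^{N\times n}$, let $\bar D\in\mathbb R^n$ be the mean of its rows. For a subspace $E\subseteq\mathbb R^N$, let

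$$
\operatorname{res}(D,E):=N^{-1/2}\|(I-\Pi_E)D\|_F .
$$

Let $D(x,y)$ be the matrix with rows $\nabla f_i(x)-\nabla f_i(y)$. Its row mean is $\nabla f(x)-\nabla f(y)$.

**Definition 3.1.** For an integer $m\ge0$, the $m$-th *width* of (1) is

$$
\delta_m:=\inf_{\substack{E\ni\mathbf 1\\ \dim E\le m+1}}\ \sup_{\substack{x,y\in\operatorname{dom}\mathcal R\\ x\ne y}}\frac{\operatorname{res}(D(x,y),E)}{\|x-y\|}\in[0,\infty].
$$

In particular, $\delta_0\le L_{\rm ms}$, and $\delta_m=0$ for $m\ge N-1$.

We use Theorem 1 of Cohen and Dolbeault (2022), specialized to the uniform measure on $\{1,\dots,N\}$. *There is a universal constant $C$ with the following property. For every nonzero subspace $E\subseteq\mathbb R^N$, there are a random sample of at most $C\dim E$ indices and a rule that reconstructs $\hat y\in E$ from the sampled entries of $y$, both depending only on $E$, such that $\mathbb E\|y-\hat y\|^2\le C\|y-\Pi_Ey\|^2$ for all $y\in\mathbb R^N$.*

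**Lemma 1.** *There is a universal constant $c_0$ such that, for every integer $b\ge1$ and subspace $E\ni\mathbf 1$ with $\dim E\le b+1$, some randomized rule $\mathcal Q_{E,b}$ reads at most $c_0b$ rows of any matrix $D$ and satisfies*

$$
\mathbb E\,\mathcal Q_{E,b}(D)=\bar D,\qquad \mathbb E\|\mathcal Q_{E,b}(D)-\bar D\|^2\le\frac{c_0}{b}\operatorname{res}(D,E)^2 .
$$

*Proof.* Reconstruct all columns of $D$ from one common sample. This gives $\hat D$ with $N^{-1}\mathbb E\|D-\hat D\|_F^2\le C\operatorname{res}(D,E)^2$. Return the row mean of $\hat D$ plus the average of $b$ independent uniformly chosen rows of $D-\hat D$. Given $\hat D$, this estimate is unbiased and has variance at most $\|D-\hat D\|_F^2/(Nb)$. ∎

**Subspaces.** For each level $k=1,\dots,\ell$, set

$$
b_k:=\left\lceil 2^k\big(k^{-2}+2^{(k-\ell)/2}\big)\right\rceil\le2^{k+1}. \tag{5}
$$

The method keeps one list of vectors of $\mathbb R^N$ per level. The subspace $E_k$ is spanned by $\mathbf 1$ and the last $b_k$ entries of list $k$, or all its entries if there are fewer.

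**Epochs.** Besides $\sigma$, the method maintains a nominal batch size $\beta\in\{1,2,4,\dots,P\}$. Both parameters and all subspaces are fixed during an epoch. The epoch starts at the current point $x_0$, with $g_0=\nabla f(x_0)$ and clock value $\tau_0=0$. With $s_t$ given by (3), set

$$
x_{t+1}=x_t+s_t,\qquad d_t=1+\lfloor\sigma\|s_t\|/\epsilon\rfloor,\qquad \tau_{t+1}=\tau_t+\beta d_t. \tag{6}
$$

The epoch ends at the first index $T$ with $\tau_T\ge P$. Thus $1\le T\le P/\beta$.

For $1\le t<T$, let $B_t$ be the smallest dyadic interval $[a2^k,(a+1)2^k)$, with $a$ an integer, that contains both $\tau_{t-1}$ and $\tau_t$. Write its length as $2^{k(t)}$, so that $1\le k(t)\le\ell$. Let $p(t)<t$ be the first index whose clock value lies in $B_t$. We call the pair $(p(t),t)$ *link $t$*, and $k(t)$ its *level*. Using fresh randomness, set

$$
g_t=g_{p(t)}+\mathcal Q_{E_{k(t)},\,b_{k(t)}}(D_t),\qquad D_t:=D(x_t,x_{p(t)}). \tag{7}
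$$

The links that contribute to $g_t$ form the set $\mathcal A(t):=\{t,p(t),p(p(t)),\dots\}\setminus\{0\}$.

**Acceptance and audit.** The epoch is accepted if

$$
F(x_0)-F(x_T)\ge\theta:=\frac{\epsilon^2P}{128\,\sigma\beta}. \tag{8}
$$

Define the shortfall of step $t$ by

$$
Y_t:=F(x_{t+1})-F(x_t)+\frac{\epsilon^2d_t}{64\,\sigma}.
$$

Since $\sum_{t<T}d_t\ge P/\beta$, a rejected epoch has $\sum_{t<T}Y_t>\theta$.

In a rejected epoch, *randomized bisection* selects a step as follows. Start with the range $\{0,\dots,T-1\}$. Split the current range into two consecutive parts whose sizes differ by at most one. Keep one part, with probability proportional to the positive part of its total shortfall. Repeat until one index remains.

The total shortfall of the kept range stays positive, so the procedure is well defined. There are at most $\ell$ splits. Each needs one new value of $F$, because the sums telescope.

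At the selected step, the method computes

$$
v_t:=\nabla f(x_{t+1})-g_t-\sigma s_t
$$

and checks the two conditions

$$
f(x_{t+1})-f(x_t)-\nabla f(x_t)^Ts_t\le\tfrac14\sigma\|s_t\|^2,\qquad \|\nabla f(x_{t+1})-\nabla f(x_t)\|\le\sigma\|s_t\|. \tag{9}
$$

> **Algorithm 1: SR2Q.**
>
> **Input:** $x^0$, $\epsilon>0$, $\sigma_0$. Start at $x^0$ with $\sigma=\sigma_0$, $\beta=P$ and empty lists. Repeat:
>
> 1. Run an epoch from the current point, using (3), (6) and (7).
> 2. If (8) holds, move to $x_T$ and set $\beta\leftarrow\max\{1,\beta/2\}$.
> 3. Otherwise, keep the current point. With probability $1/\ell$ if $\beta<P$, and with probability $1$ if $\beta=P$, *audit* the epoch:
>    - Select $t$ by randomized bisection.
>    - If $\|v_t\|\le\epsilon$, **return** $x_{t+1}$.
>    - If either condition in (9) fails, set $\sigma\leftarrow2\sigma$.
>    - For each $j\in\mathcal A(t)$, draw a fresh uniform $\zeta\in\{-1,1\}^n$ and append $D_j\zeta$ to list $k(j)$.
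>
>    Whether or not the epoch was audited, set $\beta\leftarrow\min\{P,2\beta\}$.

## 4 Convergence analysis

Assumption 1 holds throughout this section. Write $e_t:=g_t-\nabla f(x_t)$. We call step $t$ *ordinary* if (9) holds and $\|v_t\|>\epsilon$. The shortfall of such a step can only come from estimation error.

**Lemma 2.** *If step $t$ is ordinary, then $Y_t\le3\|e_t\|^2/\sigma$.*

*Proof.* Put $a=\sigma\|s_t\|$ and $e=\|e_t\|$. Comparing $s_t$ with $0$ in (3) and using the first condition in (9) gives

$$
\sigma\big(F(x_{t+1})-F(x_t)\big)\le ea-\tfrac14a^2\le2e^2-\tfrac18a^2 .
$$

The second condition gives $\epsilon<\|v_t\|\le e+2a$. Therefore

$$
\epsilon^2d_t\le\epsilon(\epsilon+a)\le(e+2a)(e+3a)\le5e^2+8a^2 .
$$

Adding $1/64$ of this inequality to the first one proves the claim. ∎

Our first result holds for every realization of the random choices, even when some widths are infinite.

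**Theorem 1.** *Algorithm 1 stops after at most $384\,\bar\sigma\Delta\epsilon^{-2}+\nu$ iterations. Its output $x$ satisfies $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$ and*

$$
F(y)\ge F(x)-\epsilon\|y-x\|-\bar\sigma\|y-x\|^2\qquad\text{for all }y\in\mathbb R^n. \tag{10}
$$

*Proof.* Both conditions in (9) hold when $\sigma\ge2L$. Hence $\sigma\le\bar\sigma$ throughout, and at most $\nu$ audits either double $\sigma$ or stop the method.

Call $P/\beta$ the *capacity* of an epoch. It bounds the number of iterations in that epoch. By (8), the capacities of accepted epochs sum to at most $128\bar\sigma\Delta\epsilon^{-2}$.

The capacity starts at $1$ and never falls below $1$. An acceptance increases it by at most its current value. A rejection at capacity at least $2$ decreases it by half its current value. So the capacities of these rejected epochs sum to at most twice those of the accepted epochs.

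A rejected epoch of capacity $1$ has $T=1$, $e_0=0$ and $Y_0>0$. By Lemma 2, its step is not ordinary. The epoch is audited, so the method stops or doubles $\sigma$. There are at most $\nu$ such epochs, which proves the iteration bound.

Let $x=x_{t+1}$ be the output. Global optimality in (3) gives

$$
\mathcal R(y)\ge\mathcal R(x)-(g_t+\sigma s_t)^T(y-x)-\tfrac12\sigma\|y-x\|^2 .
$$

For $y\in\operatorname{dom}\mathcal R$, add the inequality $f(y)\ge f(x)+\nabla f(x)^T(y-x)-\frac12L\|y-x\|^2$ to obtain

$$
F(y)\ge F(x)+v_t^T(y-x)-\tfrac12(\sigma+L)\|y-x\|^2 .
$$

This also holds outside $\operatorname{dom}\mathcal R$, where $F(y)=+\infty$. It shows that $v_t\in\hat\partial F(x)$. Since $\|v_t\|\le\epsilon$, both conclusions follow. ∎

Inequality (10) matters for sparsity penalties. When $\mathcal R$ is a positive multiple of $\|\cdot\|_0$, the origin is always Fréchet stationary, but it need not satisfy (10).

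We now turn to the number of oracle calls, starting with the structure of the links. Let $I_t$ be the right half of $B_t$.

**Lemma 3.** *In every epoch:*

1. *There are at most $P/2^k$ links of level $k$. Each satisfies $2^{k-1}\ge\beta$ and $\|x_t-x_{p(t)}\|\le2^k\epsilon/(\sigma\beta)$.*
2. *For $0\le t<T$, we have $\mathcal A(t)=\{j:1\le j<T,\ \tau_t\in I_j\}$. The links in $\mathcal A(t)$ have distinct levels.*

*Proof.* By minimality of $B_t$, the value $\tau_{t-1}$ lies in its left half and $\tau_t$ in its right half. Thus $t$ is the first index whose clock value lies in $I_t$, and $B_t$ determines $t$. This gives the count in part 1.

The interval $B_t$ contains two multiples of $\beta$, so $2^k\ge2\beta$. Summing $\|s_j\|\le\epsilon d_j/\sigma$ over $p(t)\le j<t$ gives the distance bound.

We prove the identity in part 2 by induction on $t$. Both sets are empty for $t=0$. For $t\ge1$, it suffices to show that $\tau_{p(t)}\in I_j$ if and only if $j\ne t$ and $\tau_t\in I_j$.

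Suppose that $j\ne t$ and $\tau_t\in I_j$. Then $j<t$, so $I_j$ contains both $\tau_{t-1}$ and $\tau_t$. It therefore contains $B_t$, and hence $\tau_{p(t)}$.

Conversely, suppose that $\tau_{p(t)}\in I_j$. Then $j\le p(t)<t$, and the dyadic intervals $I_j$ and $B_t$ are nested. If $I_j\subsetneq B_t$, then $B_j\subseteq B_t$. This gives $\tau_{j-1}\in B_t$, contrary to the definition of $p(t)$. Hence $B_t\subseteq I_j$ and $\tau_t\in I_j$.

Finally, distinct links of the same level have disjoint intervals $I_j$, so at most one of them belongs to $\mathcal A(t)$. ∎

Fix an integer $M\ge0$ such that $\Gamma:=\Lambda_M+\sqrt N\delta_M$ is finite. Note that $\delta_0\le\Gamma$. The following quantities are used only in the analysis:

$$
m_k:=\min\left\{M,\left\lfloor\frac{2^k}{400k^5}\right\rfloor\right\},\qquad \lambda_k:=4\delta_{m_k}^2+4^{-k}\delta_0^2,\qquad \Omega^2:=\sum_{k=1}^{\ell}\frac{4^k\lambda_k}{b_k}. \tag{11}
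$$

A link $j$ of level $k$ is *surprising* if

$$
\operatorname{res}(D_j,E_k)^2>\lambda_k\|x_j-x_{p(j)}\|^2 .
$$

A step $t$ is *clean* if $\mathcal A(t)$ contains no surprising link. An epoch is *safe* if $\beta=P$ or $\sigma\beta\ge40\sqrt{c_0}\,\Omega$.

We imagine that bisection is performed in every rejected epoch, before the independent decision whether to audit. This does not change the distribution of the run. The next lemma shows that a safe epoch rarely leads to the selection of an uninformative step.

**Lemma 4.** *Conditionally on the history before a safe epoch, the probability that the epoch is rejected and the selected step is both ordinary and clean is at most $1/8$.*

*Proof.* If $\beta=P$, the probability is zero by Lemma 2. Assume that $\beta<P$.

For a range $J$ of steps, write $Y_J=\sum_{t\in J}Y_t$. When $J$ is split into $J'$ and $J''$, bisection keeps $J'$ with probability

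$$
\frac{(Y_{J'})_+}{(Y_{J'})_++(Y_{J''})_+}\le\frac{(Y_{J'})_+}{Y_J}.
$$

These ratios telescope. Given a rejected epoch, step $t$ is therefore selected with probability at most $(Y_t)_+/\theta$. By Lemma 2, the probability in the statement is at most

$$
\frac3{\sigma\theta}\,\mathbb E\sum_{t\text{ clean}}\|e_t\|^2 . \tag{12}
$$

Let $\xi_j$ be the quadrature error in (7) if link $j$ exists and is not surprising, and let $\xi_j=0$ otherwise. For each $u\in\{0,\beta,\dots,P-\beta\}$, define

$$
Z(u):=\sum_j\mathbb 1\{u\in I_j\}\,\xi_j .
$$

The existence of link $j$, its interval, its matrix and whether it is surprising are all determined before its quadrature is drawn. So for each fixed $u$, the summands are martingale differences.

By Lemma 3, $e_t=Z(\tau_t)$ for every clean step. The clock values are distinct, and the interval $I_j$ of a link of level $k$ contains $2^{k-1}/\beta$ values of $u$. Orthogonality of martingale differences and Lemmas 1 and 3 now give

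$$
\mathbb E\sum_{t\text{ clean}}\|e_t\|^2\le\sum_u\mathbb E\|Z(u)\|^2
\le\sum_{k=1}^\ell\frac P{2^k}\cdot\frac{2^{k-1}}\beta\cdot\frac{c_0\lambda_k}{b_k}\cdot\frac{4^k\epsilon^2}{\sigma^2\beta^2}
=\frac{c_0P\epsilon^2\Omega^2}{2\sigma^2\beta^3}.
$$

Thus (12) is at most $192c_0\Omega^2/(\sigma\beta)^2\le1/8$. ∎

Next we bound how often an audit can find a surprising link. We call a list entry surprising if it comes from such a link.

**Lemma 5.** *Let $n_k$ be the total number of entries appended to list $k$. The expected number of surprising entries in that list is at most $25km_k(1+\mathbb E n_k/b_k)$.*

*Proof.* If $\delta_0=0$, no link is surprising. We may therefore assume that $\lambda_k>0$.

Divide the list into consecutive blocks of $b_k$ entries. At most $1+n_k/b_k$ blocks are started. Condition on the history just before the first sign vector of a block is drawn. Let $\mu\le b_k$ be the conditional expected number of surprising entries in that block. It suffices to prove that $\mu\le25km_k$.

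For a surprising entry coming from link $j$, put

$$
D=\frac{D_j}{\|x_j-x_{p(j)}\|},\qquad w=\frac{(I-\Pi_{\operatorname{span}\mathbf 1})D\zeta}{\sqrt{3N\lambda_k}} .
$$

Start the block with $A=0$, and add $ww^T$ to $A$ at each surprising entry. We bound the expected final value of $\ln\det(I+A)$ from both sides.

*Lower bound.* By Lemma 3, an audit appends at most one entry to each list. So just before this entry is appended, $E_k$ is the subspace that was used in the epoch. It contains $\mathbf 1$ and all earlier entries of the block. Hence the range of $A$ lies in $E_k$, and $(I+A)^{-1}\succeq I-\Pi_{E_k}$. Since the link is surprising, the increase of $\ln\det(I+A)$ is

$$
\ln\big(1+w^T(I+A)^{-1}w\big)\ge\ln(1+X/3),\qquad X:=\frac{\|(I-\Pi_{E_k})D\zeta\|^2}{\|(I-\Pi_{E_k})D\|_F^2}.
$$

Here $X=\zeta^TG\zeta$, where $G\succeq0$ has trace one and is determined before $\zeta$ is drawn. Thus $\mathbb E_\zeta X=1$ and $\mathbb E_\zeta X^2\le1+2\|G\|_F^2\le3$. The inequality $\ln(1+a)\ge a-a^2/2$ for $a\ge0$ shows that the expected increase is at least $1/6$.

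Let $A^*$ be the conditional expectation of the final value of $A$ in the block. Concavity of $\ln\det$ gives

$$
\mu/6\le\ln\det(I+A^*). \tag{13}
$$

*Upper bound.* We have $A^*\mathbf 1=0$. Since $\mathbb E\zeta\zeta^T=I$, every fixed subspace $E\ni\mathbf 1$ satisfies

$$
\operatorname{tr}\big((I-\Pi_E)A^*\big)\le\frac{\mu}{3\lambda_k}\sup_{x\ne y}\frac{\operatorname{res}(D(x,y),E)^2}{\|x-y\|^2},
$$

where the supremum is over $\operatorname{dom}\mathcal R$. Taking $E=\operatorname{span}\mathbf 1$ and using $\mu\le2^{k+1}$ gives $\operatorname{tr}A^*\le\frac23 8^k$.

If $\dim E\le m_k+1$, then $A^*\mathbf 1=0$ implies that $\operatorname{tr}(\Pi_EA^*)$ is at most the sum of the $m_k$ largest eigenvalues of $A^*$. Taking the infimum over such $E$, the remaining eigenvalues sum to at most $\mu\delta_{m_k}^2/(3\lambda_k)\le\mu/12$. Hence

$$
\ln\det(I+A^*)\le m_k\ln\big(1+\tfrac238^k\big)+\frac\mu{12}\le km_k\ln8+\frac\mu{12}.
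$$

Together with (13), this gives $\mu\le12km_k\ln8\le25km_k$. ∎

We can now prove the main result.

**Theorem 2.** *There is a universal constant $C$ such that, for every integer $M\ge0$, the expected number of oracle calls of Algorithm 1 is at most*

$$
C\left[N\ell\nu+N\ell^3M+\big(\bar\sigma+\Lambda_M+\sqrt N\,\delta_M\big)\frac{\Delta}{\epsilon^2}\right].
$$

*It is also at most $CN(\nu+\bar\sigma\Delta\epsilon^{-2})$, whatever the widths.*

*Proof.* Let $W$ be the number of epochs. It is bounded by Theorem 1.

*Cost of an epoch.* The gradient $g_0$ and the test (8) cost $O(N)$ calls. By Lemmas 1 and 3 and by (5), the links cost at most

$$
2c_0\sum_{k=1}^\ell\frac{P}{2^k}b_k\le2c_0P\sum_{k=1}^\ell\big(k^{-2}+2^{(k-\ell)/2}+2^{-k}\big)=O(N).
$$

If $\beta<P$, an audit costs $O(N\ell)$ calls and occurs with probability at most $1/\ell$. If $\beta=P$, it costs $O(N)$ calls. The expected total cost is therefore at most $CN\,\mathbb EW$. With Theorem 1, this proves the second claim. For the first claim we may assume that $\Gamma<\infty$.

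*Bound on $\Omega$.* We show that $\Omega\le C\Gamma$ by splitting the sum in (11) into three parts. The terms arising from $4^{-k}\delta_0^2$ sum to at most $\delta_0^2\sum_kk^22^{-k}\le6\delta_0^2$. The other terms with $m_k=M$ sum to at most

$$
4\delta_M^2\sum_{k\le\ell}2^{(k+\ell)/2}\le28N\delta_M^2 .
$$

If $m_k<M$, then $2^k<400k^5(m_k+1)$. This implies $k\le C\log_2(m_k+2)$, and so by (2),

$$
\frac{4^k\delta_{m_k}^2}{b_k}\le k^22^k\delta_{m_k}^2\le400k^7(m_k+1)\delta_{m_k}^2\le Ck^{-3}\Lambda_M^2 .
$$

Summing over $k$ gives $\Omega\le C\Gamma$.

*Reduction to safe rejections.* Let $\beta^*$ be the smallest safe value of $\beta$ for the current $\sigma$. It never increases during the run. If $\beta^*>1$, then $\beta^*/2$ is unsafe. Hence

$$
\sigma\beta^*\le\max\{\bar\sigma,80\sqrt{c_0}\,\Omega\}.
$$

Call an epoch *productive* if it is accepted and has $\beta\le\beta^*$. By (8), the number $V$ of productive epochs satisfies

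$$
V\le\frac{C(\bar\sigma+\Gamma)\Delta}{N\epsilon^2}. \tag{14}
$$

Let $S$ be the number of safe rejected epochs. For the counting, we apply the update of $\beta$ after the final epoch as well.

The quantity $(\log_2(\beta^*/\beta))_+$ starts at zero. It increases only at productive epochs, and then by at most one. It decreases by at least one at every unsafe rejection. So there are at most $V$ unsafe rejections, and at most $V+S$ rejections in all.

Each unproductive acceptance halves $\beta$, and each rejection at most doubles it. There are thus at most $\ell+V+S$ unproductive acceptances. Altogether,

$$
W\le3V+2S+\ell. \tag{15}
$$

*Number of safe rejections.* We distinguish three cases according to the selected step.

First, the step may be ordinary and clean. By Lemma 4, the expected number of these epochs is at most $\mathbb EW/8$.

Second, the step may fail to be ordinary. An audit then stops the method or doubles $\sigma$, which happens at most $\nu$ times. Each rejected epoch is audited with conditional probability at least $1/\ell$. So the expected number of these epochs is at most $\ell\nu$.

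Third, the step may be ordinary but not clean. An audit then appends a surprising entry. Entries are appended only when $\beta<P$, so $\mathbb En_k\le\mathbb EW/\ell$. By Lemma 5, the expected number of these epochs is at most

$$
\ell\sum_{k=1}^\ell25km_k\left(1+\frac{\mathbb EW}{\ell b_k}\right)\le25\ell^3M+\mathbb EW\sum_{k\ge1}\frac1{16k^2}\le25\ell^3M+\frac{\mathbb EW}8 .
$$

Here we used $m_k\le2^k/(400k^5)$ and $b_k\ge2^k/k^2$.

Thus $\mathbb ES\le\mathbb EW/4+\ell\nu+25\ell^3M$. Substituting into (15) gives

$$
\mathbb EW\le6\,\mathbb EV+2\ell+4\ell\nu+100\ell^3M .
$$

Multiplying by $CN$ and using (14) completes the proof. ∎

**Corollary 1.** *Let $\sigma_0\le4L$ and $K:=L\Delta\epsilon^{-2}$. The expected number of oracle calls has the following bounds.*

1. *In all cases it is $\tilde O(N)+O\big((L+\sqrt N\delta_0)\Delta\epsilon^{-2}\big)$.*
2. *If $\delta_r=0$ for some $r\ge1$, it is $\tilde O(Nr)+O\big((L+\sqrt r\,\delta_0\log_2^5(r+1))\Delta\epsilon^{-2}\big)$.*
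3. *If $\delta_m\le L(m+1)^{-\alpha}$ for all $m$ and some $\alpha>0$, it is*
$$
\tilde O\left(N+N\big(K/\sqrt N\big)^{1/(1+\alpha)}+N^{(1/2-\alpha)_+}K\right). \tag{16}
$$
*For $\alpha>1/2$, the last term is $O_\alpha(K)$, with no logarithmic factor.*

*Proof.* For the first two claims, take $M=0$ and $M=r$. For the third, take $M=\lfloor(K/\sqrt N)^{1/(1+\alpha)}\rfloor$. Both $NM$ and $\sqrt N\delta_M\Delta\epsilon^{-2}$ are then at most the middle term of (16). Since $\delta_m=0$ for $m\ge N-1$, we have $\Lambda_M\le LN^{(1/2-\alpha)_+}\ell^5$. For $\alpha>1/2$, (2) also gives $\Lambda_M=O_\alpha(L)$. ∎

For comparison, the bound $\sqrt NK$ amounts to $K/\sqrt N$ passes over the data. The middle term of (16) raises that number to the power $1/(1+\alpha)$.

## 5 Lower bound and examples

### 5.1 Optimality for every width profile

Fix $\Delta,\epsilon>0$ and put $\kappa:=\Delta\epsilon^{-2}$. In this subsection, $\mathcal R=0$ and $x^0=0$. An algorithm may choose its indices, query points and output arbitrarily from its past observations and a random seed. It *succeeds* if its output satisfies $\|\nabla f(x)\|\le\epsilon$.

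We adapt the randomly rotated chains of Carmon et al. (2020) and the probabilistic hiding of Arjevani et al. (2023). The additional requirement here is control of all the widths.

**Lemma 6.** *There is a universal constant $C_1\ge1$ with the following property. For all integers $1\le q\le N$ and $T\ge1$, there is a distribution of problems such that $f(0)-\inf f\le\Delta$, the gradient of $f$ is $(C_1T/\kappa)$-Lipschitz, and*

$$
\delta_0\le C_1\sqrt q\,T/\kappa,\qquad \delta_m=0\quad\text{for }m\ge\min\{T,q-1\}.
$$

*Every algorithm making at most $qT/16$ calls succeeds on this distribution with probability at most $3/8$.*

*Proof. Construction.* Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(a)=4\arctan a+2\pi$. Then $\Phi$ is increasing, $0\le\Phi\le4\pi$, and $\Phi'\ge2$ on $[-1,1]$. For $z\in\mathbb R^T$, with the convention $z_0=1$, define

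$$
h_t(z)=-\Psi(z_{t-1})\Phi(z_t),\qquad h=\sum_{t=1}^Th_t .
$$

The first and second derivatives of each $h_t$ are bounded by universal constants. Choose a universal $C_0\ge1$ with $|\partial_th|\le C_0$, and set $\eta=1/(20C_0T)$.

Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^n$, where $n$ will be chosen large. Define

$$
z_t(x)=\langle u_t,x\rangle-\eta\sqrt{1+\|x\|^2},\qquad 1\le t\le T .
$$

Partition $\{1,\dots,N\}$ into $q$ groups, each of size at least $N/(2q)$. Draw $G_1,\dots,G_T$ independently and uniformly among these groups. Put $a_{it}=N\,\mathbb 1\{i\in G_t\}/|G_t|$ and

$$
f_i(x)=\tfrac12\|x\|^2+\sum_{t=1}^Ta_{it}h_t(z(x)). \tag{17}
$$

Then $f=\frac12\|\cdot\|^2+h\circ z$, and $f(0)-\inf f\le4\pi T$. We rescale at the end.

*Smoothness and widths.* Let $h^i=\sum_ta_{it}h_t$. Each coordinate occurs in at most two of the functions $h_t$, and $N^{-1}\sum_ia_{it}^2\le2q$. Therefore

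$$
\frac1N\sum_i\|\nabla h^i(z)\|^2\le CqT,\qquad \frac1N\sum_i\|\nabla h^i(z)-\nabla h^i(z')\|^2\le Cq\|z-z'\|^2 .
$$

The Jacobian of $x\mapsto z(x)$ has norm at most $2$ and is $\eta\sqrt T$-Lipschitz. By the chain rule and $\eta T\le1$, the mean-square Lipschitz constant of the gradients of (17) is at most $C\sqrt q$. In particular, $\delta_0\le C\sqrt q$. The same computation with all coefficients equal to one shows that $\nabla f$ is $C$-Lipschitz.

Every column of $D(x,y)$ lies in the span of $\mathbf 1$ and the indicator vectors of $G_1,\dots,G_T$. This span has dimension at most $\min\{T+1,q\}$, so the widths vanish as claimed.

*Large gradient.* We show that $z_T(x)<1$ implies $\|\nabla f(x)\|>1/2$. Let $t\ge1$ be the first index with $z_t<1$. Then $\partial_th\le-\Phi'(z_t)$. Considering $z_t<-1$ and $z_t\in[-1,1)$ separately gives $z_t+\partial_th\le-1$.

If $\|\nabla f(x)\|\le1/2$, then $\|x\|\le\frac12+2C_0\sqrt T$. Consequently,

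$$
\langle u_t,\nabla f(x)\rangle\le z_t+\partial_th+\eta\sqrt{1+\|x\|^2}+\eta C_0T\le-1+5\eta C_0T=-\tfrac34,
$$

which is a contradiction.

*Slow progress.* Fix the seed of the algorithm. Consider an idealized oracle with a state $t$, initially $1$. In state $t\le T$, it answers a query $(i,x)$ using (17) with the sum restricted to its first $t$ terms. It then moves to state $t+1$ if $i\in G_t$. In state $T+1$, it answers exactly.

The event that a given query, or the output, is made in state $t$ is determined by the groups and $u_1,\dots,u_{t-1}$. On that event, so is the corresponding point $x$. Conditionally on these variables, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. Hence

$$
\Pr\big(\langle u_j,x\rangle>\eta\|x\|\big)\le\frac1{\eta^2(n-T)} .
$$

For large $n$, a union bound shows that the following holds with probability at least $7/8$: every query or output made in a state $t$ has $z_j(x)<0$ for all $j\ge t$. On this event, the omitted terms of (17) vanish near every query point, so the idealized and true interactions coincide. Moreover, the output has gradient norm greater than $1/2$ unless state $T+1$ has been reached.

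In the idealized interaction, the indices tried in state $t$ follow a sequence that does not depend on $G_t$, until the first one that lies in $G_t$. So state $t$ is reached and then left within $q/8$ calls with probability at most $1/8$. To reach state $T+1$ within $qT/16$ calls, this must happen for at least $T/2$ states. By Markov's inequality, that has probability at most $1/4$. The output therefore has gradient norm at most $1/2$ with probability at most $3/8$.

*Rescaling.* Replace $f_i$ by $2\epsilon\rho f_i(\cdot/\rho)$, where $\rho=\Delta/(8\pi\epsilon T)$. The gap becomes at most $\Delta$, and the gradient threshold becomes $\epsilon$. All Lipschitz constants of gradients and all widths are multiplied by $16\pi T/\kappa$. ∎

**Theorem 3.** *Let $L\ge\bar\delta_0\ge\dots\ge\bar\delta_{N-1}=0$ and $L\kappa\ge2$. Let $H$ be the least integer $M\ge0$ with $M\ge\bar\delta_M\kappa/\sqrt N$. Consider all problems, in all dimensions, for which $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$ and $\delta_m\le\bar\delta_m$ for all $m<N$. If an algorithm makes at most $Q$ calls and succeeds on each of them with probability at least $1/2$, then*

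$$
Q\ge c\left[N(1+H)+\Big(L+\max_m\sqrt{m+1}\,\bar\delta_m\Big)\frac\Delta{\epsilon^2}\right]. \tag{18}
$$

*Proof.* First take $f_i(x)=\frac L2\|x\|^2-2\epsilon N\,\mathbb 1\{i=i^*\}\langle u,x\rangle$. Here $i^*$ is a uniform index, and $u$ is an independent uniform coordinate vector of $\mathbb R^8$. All widths vanish, and the gap is $2\epsilon^2/L\le\Delta$. No point is $\epsilon$-stationary for two choices of $u$. The success probability is thus at most $Q/N+1/8$, which gives $Q>N/4$.

Next, let $a\ge0$ and $T=\lfloor a\rfloor$. Suppose that $T=0$, or that the problems of Lemma 6 with parameters $(q,T)$ belong to the class. Then

$$
qa\le qT+N\le20Q .
$$

This applies to each of the following choices.

- Take $q=1$ and $a=L\kappa/C_1$. All widths vanish.
- For $m\le N-2$, take $q=m+2$ and $a=\bar\delta_m\kappa/(C_1\sqrt q)$. Then $\delta_0\le\bar\delta_m$ and $\delta_{m+1}=0$.
- If $H\ge1$, take $q=N$ and $a=(H-1)/C_1$. Minimality of $H$ gives $\delta_0\le\bar\delta_{H-1}$. Also $\delta_{H-1}=0$, since $T\le H-1$.

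In each case $C_1T/\kappa\le L$, because $\bar\delta_0\le L$. Adding the resulting lower bounds proves (18). ∎

Theorem 2 with $M=H$ and $\sigma_0\le4L$ is within a factor $O(\log^5N)$ of (18), apart from the start-up term $N\ell\nu$. Markov's inequality converts its expected cost into a fixed budget with success probability $1/2$.

In particular, (16) is sharp up to logarithms. Take $\bar\delta_m=L(m+1)^{-\alpha}$ for $m\le N-2$. The first and last terms of (16) appear in (18), up to constants. If $(K/\sqrt N)^{1/(1+\alpha)}\le N$, this quantity is at most $H+1$, so the middle term appears as well. Otherwise, the middle term is dominated by the last.

### 5.2 Sums with small widths

In each example, the structure only has to exist and is not supplied to SR2Q. The components may all have the same Lipschitz constant.

**Low rank.** Suppose that, up to affine terms, each $f_i$ is a linear combination of the same $r$ differentiable functions. The columns of $D(x,y)$ then lie in the span of the $r$ coefficient vectors, so $\delta_r=0$. By Corollary 1, $\sqrt r$ replaces $\sqrt N$ in the leading term, up to powers of $\log r$.

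**Smooth dependence on latent data.** Suppose that $f_i(x)=\phi(x,\omega_i)$ with $\omega_i\in[0,1]^p$. For distinct $x,y\in\operatorname{dom}\mathcal R$, consider the map

$$
\omega\mapsto\frac{\nabla_x\phi(x,\omega)-\nabla_x\phi(y,\omega)}{\|x-y\|}. \tag{19}
$$

Assume that it is $s$ times continuously differentiable, with all partial derivatives of order at most $s$ bounded in norm by $B$. Taylor approximation on $j^p$ equal cubes has error $O_{s,p}(Bj^{-s})$. The piecewise polynomials form a space of dimension $O_{s,p}(j^p)$ that contains the constants. Hence $\delta_m=O_{s,p}(B(m+1)^{-s/p})$. After enlarging $L$ if necessary, (16) applies with $\alpha=s/p$.

**Bounded kernels.** Let the $\omega_i$ lie in an arbitrary set. Suppose that the $n$ coordinates of (19) belong to a fixed reproducing kernel Hilbert space whose kernel is at most $1$ on the diagonal, and that their squared norms sum to at most $B^2$.

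Let $\mathcal K$ be the kernel matrix of the data. Then $D(x,y)/\|x-y\|=\mathcal K^{1/2}X$ for some $X$ with $\|X\|_F\le B$. The $(m+1)$-th largest eigenvalue of $\mathcal K$ is at most $N/(m+1)$. Projecting onto the span of $\mathbf 1$ and the first $m$ eigenvectors gives $\delta_m\le B/\sqrt{m+1}$. With $L\ge B$, the complexity is

$$
\tilde O\big(N+(NK)^{2/3}+K\big).
$$

## 6 Conclusion

SR2Q keeps the weak assumptions of SR2 on the regularizer and does not need the Lipschitz constant. It requires no accuracy assumption on sampled gradients, and every run ends with a stationarity certificate. Its leading oracle term matches that of tuned variance reduction in general and improves on it when the widths decay. Theorem 3 shows that, in the mean-square smooth class, this improvement is the best possible up to logarithms.

We have not optimized those logarithms, and the start-up cost is $N\ell\nu$ rather than $N$. The bounds count oracle calls and proximal steps. They exclude the storage of epochs and sketches and the computation of the quadrature rules, which can be substantial. We report no experiments, and how quickly the widths decay in network training remains to be measured.
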